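# How Many Labels Does the Unmodified Perceptron Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Kalai and Monteleoni motivate their modified Perceptron by the claim that the standard one needs $\Omega(1/\varepsilon^2)$ labels to reach error $\varepsilon$, however its queries are chosen. We examine this claim for noiseless data uniform on the sphere in $\mathbb R^d$, $d\ge5$, with constant confidence and a Perceptron started at zero. The answer depends on how the data is accessed. For a stream of $n$ points we prove upper and lower bounds which, when $\varepsilon=1/d$ and $\ln d\ll\ln n\ll d$, give a label complexity of $(1+o(1))\,d/(8\pi^2\varepsilon^2\ln n)$. For a pool of polynomial size the claim is false: $\tilde O(d\log\frac1\varepsilon)$ labels suffice if exponential time is allowed for choosing them. For polynomial-time choices and inverse-polynomial $\varepsilon$, the claim holds up to an arbitrarily small power of $d$, unless worst-case lattice problems have efficient quantum algorithms.

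**Keywords:** active learning, perceptron, label complexity, random subset sum, lattice problems

## 1. Introduction

An active learner has two parts: an *update*, which changes the hypothesis, and a *filter*, which chooses the points to be labeled. Often the update is given and only the filter can be designed. How much can a good filter make up for a poor update?

Dasgupta, Kalai and Monteleoni (2009), henceforth DKM, studied this question for homogeneous linear separators under the uniform distribution on the sphere. They reached error $\varepsilon$ with $\tilde O(d\log\frac1\varepsilon)$ labels by replacing the Perceptron update with a reflection. (Here $\tilde O$ hides factors of $\log d$ and $\log\log\frac1\varepsilon$.) To justify the replacement, they asserted that the standard update needs $\Omega(1/\varepsilon^2)$ labels under every filter.

Their proof establishes something weaker. It shows that if the error after $k$ updates is well below $1/\sqrt k$, then the *next* update increases it. This does not prevent a filter from reaching a small error and stopping. The bound also has no dependence on $d$, whereas the known upper bounds for the Perceptron are $\tilde O(d/\varepsilon^2)$ updates and $\tilde O(d/\varepsilon^3)$ examples.

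We determine how far the bound can be raised, and where it fails. The algorithms under study have the following form.

```
v = 0.
Repeat until the filter stops:
  The filter picks a point x not picked before, and pays for its label y.
  If y(v·x) ≤ 0, then v = v + yx.      (an update)
Output v.
```

Points are independent and uniform on the unit sphere, and $y=\mathrm{SGN}(u\cdot x)$ for a unit vector $u$. A *stream filter* must accept or discard each point before seeing the next. A *pool filter* sees all the points at the outset and picks them in any order. Throughout, $d\ge5$, $0<\varepsilon\le\frac14$, and $\delta\in(0,1)$ is a constant on which hidden constants may depend. The filters we construct do not know $u$. Our lower bounds hold even for filters that do.

**STREAMS.** The stream bounds are governed by one function:

$$R(q)=\begin{cases}\dfrac1{4(1-q)}&\text{if }\frac12\le q<1,\\[2mm] q&\text{if }0<q\le\frac12.\end{cases}$$

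**Theorem 1** *Let $q=(\delta/n)^{2/(d-2)}$ and $M=R(q)\big(\sin^{-2}(\pi\varepsilon)-2\big)$. Run any stream filter on $n$ points. With probability at least $1-\delta$, the Perceptron does not have error at most $\varepsilon$ at any time before it has made $M$ updates. If $n<\delta M^{3/2}/(2\sqrt d)$, then with probability at least $1-2\delta$ it never has error at most $\varepsilon$.*

For $n\le\delta2^{(d-2)/2}$ we have $R(q)\ge(d-2)/(8\ln\frac n\delta)$. In this range, and for $\varepsilon\le\frac15$, the Perceptron therefore needs $\Omega(d/(\varepsilon^2\log n))$ updates, and $n\log^{3/2}n=\Omega(d/\varepsilon^3)$. So both classical upper bounds are tight up to logarithms, whatever the filter.

The next theorem shows that the function $R$ is the right one.

**Theorem 2** *Fix $\gamma\in(0,1)$. For every $N\ge2$ there is a stream filter that reads $N(d/\varepsilon)^{O(1)}$ points, spends $O(d)$ operations on each, and with probability at least $1-\delta$ reaches error $\varepsilon$ using at most*
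$$(1+\gamma)\,R\big(N^{-2/(d-2)}\big)\cot^2(\pi\varepsilon)+\tilde O\big(d\log\tfrac1\varepsilon\big)$$
*labels. Hidden constants may depend on $\gamma$.*

For example, let $\varepsilon=d^{-A}$ with $A>\frac12$ fixed, and let $d\to\infty$ with $\ln d\ll\ln n=O(d)$. The two theorems show that the optimal number of labels is
$$(1+o(1))\,\frac{R(n^{-2/d})}{\pi^2\varepsilon^2}.$$
This is asymptotic to $d/(8\pi^2\varepsilon^2\ln n)$ when $\ln n\ll d$, and it changes form at $n=2^{d/2}$.

At the other extreme, $N=\varepsilon^{-(d-2)}$ gives $\tilde O(d\log\frac1\varepsilon)$ labels. In each fixed dimension, then, a stream of length polynomial in $1/\varepsilon$ already refutes the $\Omega(1/\varepsilon^2)$ claim.

**POOLS.** With a pool, polynomially many points refute it in high dimension too.

**Theorem 3** *There is a pool filter, running in exponential time, that uses a pool of $\tilde O(\frac d\varepsilon\log\frac1\varepsilon)+d^{O(1)}$ points and with probability at least $1-\delta$ reaches error $\varepsilon$ using $\tilde O(d\log\frac1\varepsilon)$ labels.*

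Apart from the additive $d^{O(1)}$, these are the bounds that DKM obtain by changing the update. The label bound is optimal for any learner, up to the hidden factors. The running time, however, cannot be made polynomial under a standard cryptographic assumption.

**Theorem 4** *Fix $A>0$ and $\kappa\in(0,1]$, and let $\varepsilon=d^{-A}$. Suppose that for all large $d$ some pool filter, with pool size and running time polynomial in $d$, reaches error $\varepsilon$ within $d^{-\kappa}/\varepsilon^2$ updates with probability at least $\frac12$. Then a quantum polynomial-time algorithm solves GapSVP on all lattices with a polynomial approximation factor.*

Thus, for $A>\frac12$, a short and successful training sequence exists in the pool and the target is easy to learn, yet finding such a sequence is as hard as a worst-case lattice problem.

Sections 4 through 7 prove the four theorems in order.

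## 2. Related Work

The upper bounds for the Perceptron quoted above are those tabulated by DKM, based on Baum (1990) and Servedio (1999). Without filtering, the exponent in $d/\varepsilon^3$ also appears in statistical mechanics calculations (Biehl and Riegler, 1994). Cesa-Bianchi et al. (2004) combine the standard update with a randomized margin filter and prove worst-case mistake bounds. We know of no earlier improvement of the DKM lower bound for arbitrary filters, and no earlier counterexample to its usual reading.

Later work in this setting has mostly used other updates. Balcan and Long (2013) treat log-concave distributions, and Yan and Zhang (2017) make the reflection update tolerate noise. Cui et al. (2026) optimize margin filters for the Adatron update in a high-dimensional limit.

Choosing data for a fixed learner is also the subject of machine teaching. Zhang et al. (2016) teach a Perceptron with synthesized points, and Liu et al. (2017) accelerate gradient learners by choosing examples greedily. Ma et al. (2018) and Barak-Pelleg and Berend (2026) show that a well-chosen subset of a sample can improve a batch estimator. Our filters cannot synthesize points, and can move the hypothesis only with points that it currently misclassifies. Sabato and Hess (2016) compare pools with streams for general interactive algorithms.

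Two of our tools have clear precedents. Lemma 7 is a second moment argument of the kind used for random subset sums and vector balancing (Karmarkar et al., 1986; Turner et al., 2020; Becchetti et al., 2022). Theorem 4 applies the familiar dual attack, in which a short combination of samples exposes a hidden periodicity, to the continuous LWE problem of Bruna et al. (2021). Vafa and Vaikuntanathan (2025) and Bogdanov et al. (2025) have previously based the hardness of finding short integer combinations of Gaussian vectors on lattice assumptions.

## 3. Preliminaries

The error of $v\ne0$ is its angle with $u$ divided by $\pi$. We regard $v=0$ as having error $\frac12$. An update never decreases $u\cdot v$, and it changes $\|v\|^2$ by $1+2y(v\cdot x)\le1$. After $k$ updates, therefore,
$$u\cdot v\ge0,\qquad\|v\|^2\le k.\tag{1}$$

Given a unit reference vector, which will be $u$ or an estimate $\tilde u$, we write $h$ for the coordinate of $v$ along it and $w$ for the orthogonal component of $v$. We put $r=\|w\|$ and $s=\|v\|$.

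For $m<d$, the first $m$ coordinates of a uniform point on the sphere have density proportional to
$$(1-\|z\|^2)^{(d-m-2)/2}\tag{2}$$
on the unit ball. For $m=1$ and $d\ge3$ the density is at most $\sqrt d/2$. For $m=2$ the normalizing constant is $\frac{d-2}{2\pi}$, which immediately gives the following.

**Lemma 5** *Fix a plane through the origin and $q\in(0,1)$, and let $x$ be uniform on the sphere.*

*(a) The component of $x$ orthogonal to the plane has squared norm less than $q$ with probability $q^{(d-2)/2}$.*

*(b) A planar set of area $\alpha$ inside the disc of radius $\sqrt{1-q}$ contains the projection of $x$ with probability at least $\alpha q^{(d-2)/2}/3$.*

Both of our filters begin by running the active algorithm of DKM on the side. Its queries are charged to us and are also fed to the standard Perceptron. The next statement is their Theorem 3.

**Lemma 6** *For small $\xi>0$, the DKM algorithm reads $\tilde O(\frac d\xi\log\frac1\xi)$ points, queries the first of them, and queries at most $L_0=O\big(d\log\frac1\xi\,(\log d+\log\log\frac1\xi)\big)$ in all. With probability at least $1-\delta$ it returns a unit vector $\tilde u$ within angle $\xi$ of $u$.*

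When it succeeds, every point with $\tilde u\cdot x>\xi$ has label $+1$.

We also need a fact about subset sums, proved in the appendix.

**Lemma 7** *Let $\eta\in(0,1)$, let $k$ be a positive even integer with $k\ge5m\ln(k/\eta)$, and let $J\ge16k/\delta$. Let $Y_{i,j}$, for $i\le k$ and $j\le J$, be independent draws from a distribution on the unit ball of $\mathbb R^m$ that is invariant under negation. With probability at least $1-\delta$ there are $j_1,\dots,j_k$ with $\|\sum_iY_{i,j_i}\|\le\eta$.*

In the two constructions we bound the failure probability by a constant multiple of $\delta$, which suffices after rescaling $\delta$.

## 4. A Lower Bound for Stream Filters

In this section the reference vector is $u$. Every point of the stream has a substantial component outside the plane of $u$ and $v$, and a stream filter must accept that component along with the useful part. This keeps $r$ from being small.

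**Lemma 8** *Let $R=R(q)$. Suppose that every point causing an update has a component of squared norm at least $q$ orthogonal to some plane containing $u$ and the current $v$. Then after $k$ updates,*
$$r^2\ge\frac{Rk}{k+2R}.$$

**Proof** Let $c=\sqrt{1-q}$. The vector $w$ lies in the plane, and the part of the update in that plane has norm at most $c$. So the new value $r'$ satisfies
$$r'^2\ge\Psi(r):=(r-c)_+^2+q.$$
If $q\le\frac12$, this is at least $R$, and we are done.

Otherwise $c\le\sqrt R=1/(2c)$. For $c\le r\le\sqrt R$, the inequality $1-t\ge(1-t^2)/2$ gives
$$\Psi(r)=r^2+1-\frac r{\sqrt R}\ \ge\ r^2+\frac{R-r^2}{2R},$$
that is,
$$R-\Psi(r)\le\Big(1-\frac1{2R}\Big)(R-r^2).$$
This also holds for $r<c$, where the left side is constant and the right side is decreasing in $r$. For $r>\sqrt R$ we have $\Psi(r)\ge R$.

Hence each update multiplies $(R-r^2)_+$ by at most $1-\frac1{2R}$. The lemma follows from $(1-\frac1{2R})^k\le(1+\frac k{2R})^{-1}$. ■

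**Proof [of Theorem 1]** Before each point arrives, fix a plane containing $u$ and $v$. The point is independent of this plane. By Lemma 5(a) and a union bound, the hypothesis of Lemma 8 fails with probability at most $nq^{(d-2)/2}=\delta$.

Suppose that it holds, and let $\theta$ be the angle between $u$ and $v\neq0$ after $k$ updates. Since $k\ge s^2$ by (1),
$$\sin^2\theta=\frac{r^2}{s^2}\ge\frac R{s^2+2R}.$$
So $\theta\le\pi\varepsilon$ forces $k\ge s^2\ge M$. This is the first claim.

For the second claim we bound the growth of $s$. A point can increase $s$ only if $|v\cdot x|<\frac12$, which has probability at most $\min\{1,\sqrt d/(2s)\}$. The resulting increase in $s^3$ is at most $(s^2+1)^{3/2}-s^3\le\frac32\sqrt{s^2+1}$. So the positive part of the change in $s^3$ has expectation at most $\frac32\sqrt{1+d/4}\le2\sqrt d$ per point.

By Markov's inequality, with probability at least $1-\delta$ we have $s^3\le2\sqrt d\,n/\delta$ at all times. If $n<\delta M^{3/2}/(2\sqrt d)$, this excludes $s^2\ge M$. ■

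## 5. A Matching Stream Filter

The lower bound is tight if almost every update adds $1$ to $s^2$, and $r$ ends near $\sqrt R$. Our filter arranges these two things in turn. The second uses the map
$$F_b(r)=\sqrt{(r-b)^2+1-b^2}.$$
This is the new value of $r$ after adding a unit vector that is orthogonal to the reference vector and has coordinate $b$ along $-w$. The map $F_b$ is $1$-Lipschitz.

**Lemma 9** *Let $1/\sqrt d\le b\le1/\sqrt2$, $r_*=1/(2b)$ and $t\in(0,1)$. Starting from $r_0\ge0$, the iterates of $F_b$ are within $t$ of $r_*$ after $3\sqrt d\,r_0+O(d\log\frac dt)$ steps.*

**Proof** We have $F_b(r)^2-r_*^2=(r-r_*)(r+r_*-2b)$. Since $r_*\ge b$ and $F_b(r)\ge|r-b|$, the last factor has absolute value at most $F_b(r)+r_*-b$. Writing $\Delta=|r-r_*|$, we obtain
$$|F_b(r)-r_*|\le\Delta\Big(1-\frac b{F_b(r)+r_*}\Big)\le\Delta\Big(1-\frac b{2r_*+\Delta}\Big).$$
While $\Delta\ge r_*$, each step reduces $\Delta$ by at least $b/3$. Afterwards each step multiplies it by at most $1-2b^2/3$. Since $r_*\le\sqrt d/2$, the bound follows. ■

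**Proof [of Theorem 2]** It suffices to treat small $\gamma$ and obtain the factor $1+O(\gamma)$. Let $q=\max\{N^{-2/(d-2)},\varepsilon^2\}$. Taking this maximum changes $R(q)\cot^2(\pi\varepsilon)$ by at most $1$. Put $R=R(q)$ and $c=\sqrt{1-q}$. Since $N\ge2$, we have $c\ge1/\sqrt d$. Set
$$h_*=(1+2\gamma)\sqrt R\cot(\pi\varepsilon),\qquad\tau=(\varepsilon/d)^B,$$
where $B$ is a large constant. Each requirement on $\tau$ below asks that it be smaller than a fixed inverse polynomial in $d/\varepsilon$ and $L_0$. Since $L_0$ grows only polynomially with $B$, a large enough $B$ meets them all.

*Learning.* Apply Lemma 6 with $\xi=\tau/2$, and take $\tilde u$ as the reference vector. We may assume $L_0\ge d\ln(d/\varepsilon)$.

The first point causes an update, so with probability at least $1-\delta$ we have $u\cdot v\ge\delta/\sqrt d$ from then on. Hence $h\ge\delta/\sqrt d-\xi\sqrt{L_0}>0$ at the end of this stage. All later updates will increase $h$.

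Let $\theta$ be the angle between $v$ and $\tilde u$. From now on the filter stops whenever $\theta\le\varepsilon$, since the error is then below $\varepsilon$. So we may assume $\theta>\varepsilon$ before every step.

*Growth.* Write $\tilde u=\hat v\cos\theta+f\sin\theta$, where $\hat v=v/s$ and $f$ is a unit vector orthogonal to $v$. While $h<h_*$, accept the next point satisfying
$$-\tau\le\hat v\cdot x\le0,\qquad c-2\tau\le f\cdot x\le c-\tau.$$
Such a point has $\tilde u\cdot x\ge\frac c2\sin\theta>\xi$. So its label is $+1$, and it causes an update. The update increases $h$ by at least $cr/(2s)$. It increases $s^2$ by between $1-2s\tau$ and $1$, and so increases $s$ by at most $\min\{1,1/(2s)\}$.

If $r\ge1/c$, then $s-h$ does not increase. If $r<1/c$, then $s-h\le r\le\sqrt d$ before the step. Throughout this stage, therefore,
$$s-h\le G:=\sqrt{L_0}+\sqrt d+1.$$
It follows that $s\le h_*+G+1$ throughout, and that the stage takes at most $(h_*+G+1)^2/(1-\gamma)$ steps.

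*Descent.* For $1/\sqrt d\le b\le c$, a *$b$-step* accepts the next point satisfying
$$\tau\le\tilde u\cdot x\le2\tau,\qquad b-3\tau\le-\frac wr\cdot x\le b-2\tau.$$
Its label is $+1$. Since $r>\varepsilon h$, we have $v\cdot x\le2\tau h-(b-3\tau)r\le0$, so it causes an update. Since $1-b^2\ge q\ge\varepsilon^2$, the new value of $r$ is within $O(\tau/\varepsilon)$ of $F_b(r)$.

Take $b=c$ if $q\ge\frac12$, and $b=1/(2c)$ otherwise. In both cases $1/\sqrt d\le b\le\min\{c,1/\sqrt2\}$. Perform the number of $b$-steps given by Lemma 9 for $t=\gamma\varepsilon/4$. Because $F_b$ is $1$-Lipschitz, the perturbations at most add up, and $r$ ends within $\gamma\varepsilon/2$ of $1/(2b)$.

If $q\ge\frac12$, then $1/(2b)=\sqrt R$, and we stop. If $q<\frac12$, then $1/(2b)=c$, and we finish with one $c$-step, noting that $F_c(c)=\sqrt q=\sqrt R$.

Since $\sqrt R\ge\varepsilon$, in either case we end with $r\le(1+\gamma)\sqrt R$ and $h\ge h_*$. Thus $\tan\theta\le\frac{1+\gamma}{1+2\gamma}\tan(\pi\varepsilon)$. This gives $\theta\le\pi\varepsilon-\gamma\varepsilon/2\le\pi\varepsilon-\xi$, so the error is at most $\varepsilon$.

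*Cost.* The number of labels is at most
$$L_0+\frac{(h_*+G+1)^2}{1-\gamma}+3\sqrt d\,(h_*+G+1)+O\big(d\log\tfrac d\varepsilon\big)\le(1+O(\gamma))h_*^2+O(L_0).$$
Every acceptance rule asks that a planar projection of $x$ lie in a square of side $\tau$ inside the disc of radius $c$. By Lemma 5(b), the expected wait per step is at most $3N/\tau^2$. Markov's inequality now bounds the length of the stream. ■

## 6. A Pool Filter with Nearly Optimal Label Complexity

A pool filter can plan many updates together, so that their unwanted components cancel. We use Lemma 7 to find a set of points whose components orthogonal to $\tilde u$ sum to almost exactly $-w$. The remaining difficulty is that the Perceptron ignores points that it classifies correctly. We must order the set so that every point is a mistake when its turn comes.

The reference vector is again $\tilde u$, and $x_\perp$ denotes the component of $x$ orthogonal to it.

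**Lemma 10** *Let $k\ge2$, $\tau=k^{-5}$ and $\beta=k^{-13}$. Suppose that $\|v\|^2\le k$ and $\|w\|\ge\tau$. Let $X$ be a set of $k$ unit vectors with label $+1$ such that*

1. *$0\le\tilde u\cdot x\le\beta$ for all $x\in X$;*
2. *the vector $w^*=w+\sum_{x\in X}x_\perp$ has norm at most $\tau/2$;*
3. *$|x_\perp\cdot x'_\perp|\ge3\tau$ and $\|x_\perp-x'_\perp\|\ge2\tau$ for all distinct $x,x'\in X$.*

*Then $X$ can be ordered so that each of its points causes an update.*

**Proof** We present points one at a time and remove them from $X$, which leaves $w^*$ unchanged. We maintain $\|w\|\ge\tau$ for as long as $X$ is nonempty.

Throughout, $|h|\le\sqrt{2k}\le k$. So a point $x\in X$ causes an update whenever $w\cdot x_\perp\le-k\beta$. Now
$$\sum_{x\in X}w\cdot x_\perp=w\cdot(w^*-w)\le-\tau^2/2,$$
so some $x\in X$ has $w\cdot x_\perp\le-\tau^2/(2k)\le-k\beta$. If $x$ is the last point, or if $\|w+x_\perp\|\ge\tau$, present $x$.

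Otherwise $\|w+x_\perp\|<\tau$. The vectors $x'_\perp$, for $x'\in X\setminus\{x\}$, then sum to $w^*-(w+x_\perp)$, which has norm less than $2\tau$. Their inner products with $x_\perp$ therefore cannot all be at most $-3\tau$. By condition 3, some $x'$ has $x_\perp\cdot x'_\perp\ge3\tau$. For this point,
$$w\cdot x'_\perp=(w+x_\perp)\cdot x'_\perp-x_\perp\cdot x'_\perp\le-2\tau\le-k\beta,$$
$$\|w+x'_\perp\|\ge\|x'_\perp-x_\perp\|-\|w+x_\perp\|\ge\tau.$$
So we may present $x'$ instead. ■

**Proof [of Theorem 3]** For a large constant $C$, let $k$ be the least positive even integer with $k\ge Cd\ln(k/\varepsilon)\ln k$. Then $k=\tilde O(d\log\frac1\varepsilon)$. Take $\tau$ and $\beta$ as in Lemma 10, and set
$$\xi=\min\{\delta\varepsilon,\beta/12\},\qquad\eta=\varepsilon\beta,\qquad J=\lceil16k/\delta\rceil.$$
The first two stages use separate parts of the pool.

*Learning.* Apply Lemma 6. For large $C$ we have $L_0+1\le k/16$. If $v$ is now within angle $\varepsilon$ of $\tilde u$, stop.

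Otherwise, present the next point on which $v$ and $\tilde u$ disagree. The expected wait is at most $\pi/\varepsilon$. With probability at least $1-\xi/\varepsilon\ge1-\delta$, the vector $\tilde u$ labels this point correctly, so it causes an update.

Disagreement depends only on the direction of the point's projection onto the plane of $v$ and $\tilde u$. So by Lemma 5(a), its component orthogonal to that plane has norm at least $\tau$, except with probability $\tau^{d-2}\le\delta$. After this update, (1) gives
$$\tau\le\|w\|\le\|v\|\le\sqrt k/4.$$

*Candidates.* Let $f=-w/\|w\|$ and $\mu=\|w\|/k\le1/(4\sqrt d)$. Write each new point as $x=a\tilde u+bf+z$, with $z$ orthogonal to $\tilde u$ and $f$. Consider the conditions
$$a>0,\qquad|b-\mu|\le\frac{\beta^2}8,\qquad\frac{\beta^2}4\le1-\mu^2-\|z\|^2\le\frac{\beta^2}2.\tag{3}$$
Since $a^2=1-b^2-\|z\|^2$, they imply $\beta/3\le a\le\beta$. In particular the label is $+1$. Declare a point satisfying (3) to be a *candidate* with probability $a/\beta$. No labels are requested in this stage.

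In terms of $(a,b)$, the conditions (3) describe a set of area $\Omega(\beta^3)$ inside the disc of radius $1/\sqrt d$. By Lemma 5(b), $O(kJ/\beta^3)$ points yield $kJ$ candidates with probability at least $1-\delta$.

By (2), on the hemisphere $a>0$ the vector $x_\perp=(b,z)$ has density proportional to $1/a$. The factor $a/\beta$ cancels this, so for a candidate $(b,z)$ is uniform on the set defined by (3). Consequently $Y=x_\perp-\mu f$ has a distribution invariant under negation. Also $\|Y\|^2\le\beta^4/64+1-\beta^2/4\le1$.

*Selection.* Apply Lemma 7 with $m=d-1$. With probability at least $1-\delta$, some set $X$ of $k$ candidates satisfies
$$\Big\|w+\sum_{x\in X}x_\perp\Big\|=\Big\|\sum_{x\in X}(x_\perp-\mu f)\Big\|\le\eta.$$
The filter finds $X$ by exhaustive search. Conditions 1 and 2 of Lemma 10 hold for it.

We check condition 3 for all pairs of candidates at once. For two candidates, let $t$ be the cosine of the angle between $z$ and $z'$. It is independent of $b,b',\|z\|,\|z'\|$, and its density is at most $\sqrt d/2$ because $d-2\ge3$. Both norms are at least $\frac12$, and
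$$x_\perp\cdot x'_\perp=bb'+\|z\|\|z'\|t,\qquad\|x_\perp-x'_\perp\|^2\ge(1-t)/2.$$
So a given pair violates condition 3 with probability $O(\tau\sqrt d)$. There are $O(k^4)$ pairs, so the total probability is $O(k^{-1/2})$, which is at most $\delta$ for large $C$.

*Presentation.* Present $X$ in the order given by Lemma 10. Beforehand $h\ge-\xi\sqrt k/4$ by (1), so afterwards
$$h\ge k\beta/3-\xi\sqrt k/4\ge k\beta/4,\qquad r\le\varepsilon\beta.$$
The angle between $v$ and $u$ is thus at most $4\varepsilon/k+\xi\le\pi\varepsilon$.

The filter has used at most $2k$ labels and $\tilde O(\frac d\varepsilon\log\frac1\varepsilon)+k^{O(1)}$ points. Finally, $k^{O(1)}\le d^{O(1)}+O(1/\varepsilon)$. ■

## 7. A Lower Bound for Efficient Pool Filters

A filter that beats $1/\varepsilon^2$ has found a signed sum of random points whose component orthogonal to $u$ is very short. We use such a sum to detect a hidden periodicity.

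In the *continuous LWE* problem in dimension $m$ with noise $\sigma$, we are given independent samples $(g,t)$ with $g\sim\mathcal N(0,I_m/2\pi)$ and $t\in\mathbb R/\mathbb Z$. In the null case, $t$ is uniform and independent of $g$. In the planted case,
$$t=2\sqrt m\,(g\cdot\nu)+\zeta\pmod1,$$
where $\nu$ is a uniformly random unit vector shared by all the samples, and $\zeta\sim\mathcal N(0,\sigma^2/2\pi)$ is independent noise. The task is to distinguish the two cases. As usual for this problem, we suppress the finite precision of real numbers.

**Theorem 11 (Bruna et al., 2021)** *Let $\sigma=\sigma(m)\in(0,1)$ be at least inverse polynomial. If continuous LWE can be solved in polynomial time, then a quantum polynomial-time algorithm solves GapSVP on all $m$-dimensional lattices with a polynomial approximation factor.*

**Proof [of Theorem 4]** Given large $m$, let $d=\lceil m^{2/\kappa}\rceil\ge m^2$, $D=d-m-2$ and $\sigma=\varepsilon=d^{-A}$. We solve continuous LWE using the filter.

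*Making the pool.* For each sample, put $z=\sqrt{2\pi/D}\,g$, so that $z\sim\mathcal N(0,I_m/D)$. Keep the sample with probability
$$(1-\|z\|^2)_+^{D/2}\,e^{D\|z\|^2/2}\le1.$$
With probability at least $\frac12$ we have $\|z\|^2\le2m/D$, and then this expression is at least $e^{-2m^2/D}=\Omega(1)$. So each sample is kept with constant probability.

A kept $z$ has the density (2). Append $d-m$ coordinates, forming a uniformly oriented vector of norm $\sqrt{1-\|z\|^2}$. This produces independent points $x_i$, exactly uniform on the sphere in $\mathbb R^d$, each with its value $t_i$.

Draw a uniformly random orthogonal matrix $Q$. Run the filter on the pool $(Qx_i)$ with target $u=Qe_d$. The filter is not shown the $t_i$, and its input has the same distribution in both cases.

*The test.* The Perceptron outputs $v=\sum_ic_iQx_i$ with known coefficients $c_i\in\{-1,0,1\}$. Call the run *successful* if $v$ has error at most $\varepsilon$ and the number $k$ of updates is at most $d^{-\kappa}/\varepsilon^2$. We can check this, because we know $u$. Accept if the run is successful and $T=\sum_ic_it_i$ is within $\frac18$ of an integer.

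In the null case, $T$ is uniform modulo $1$ on every successful run, since some $c_i$ is nonzero. So we accept with probability at most $\frac14$.

In the planted case, fix $\nu$ and let $\bar\nu=Q(\nu,0)$. The pool is independent of $Q$, because the $x_i$ are independent and uniform. So, conditionally on $u$, the pool and the filter's coins, $\bar\nu$ is a uniform unit vector orthogonal to $u$. With $w$ the component of $v$ orthogonal to $u$,
$$T\equiv2\sqrt m\,\sqrt{D/2\pi}\;(w\cdot\bar\nu)+\sum_ic_i\zeta_i\pmod1.$$
On a successful run, (1) gives $\|w\|^2\le\pi^2\varepsilon^2k$. The conditional second moment of the right side is therefore
$$\frac{2mD}{\pi}\cdot\frac{\|w\|^2}{d-1}+\frac{k\varepsilon^2}{2\pi}\ \le\ 8mk\varepsilon^2\ \le\ \frac8m.$$
By Chebyshev's inequality, we accept with probability at least $\frac12-o(1)$, for every $\nu$.

Repeating the test distinguishes the two cases with exponentially small error, and Theorem 11 completes the proof. ■

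## 8. Discussion and Conclusions

Table 1 collects the results in a regime where they can all be compared.

| Filter | Unlabeled points $n$ | Labels |
|---|---|---|
| Stream | a large enough polynomial | $\Theta\big(d/(\varepsilon^2\log d)\big)$ |
| Stream | $\ln d\ll\ln n\ll d$ | $(1+o(1))\,d/(8\pi^2\varepsilon^2\ln n)$ |
| Stream | $e^{\rho d}$, with $\rho>0$ fixed | $(1+o(1))\,R(e^{-2\rho})/(\pi^2\varepsilon^2)$ |
| Pool, unlimited time | a large enough polynomial | $\tilde\Theta(d\log\frac1\varepsilon)$ |
| Pool, polynomial time | a large enough polynomial | between $d^{-\kappa}/\varepsilon^2$ and $O\big(d/(\varepsilon^2\log d)\big)$ |

Table 1: Label complexity of the standard Perceptron for $\varepsilon=d^{-A}$, with $A>\frac12$ fixed and $d\to\infty$. The lower bound in the last row is in the sense of Theorem 4, for any fixed $\kappa>0$, and assumes quantum hardness of GapSVP.

Our filters learn the target separately and then steer the Perceptron towards it. They are not practical proposals; their purpose is to show which lower bounds can be true. For high-dimensional data the results support DKM's decision to change the update. With polynomially many points, however, the obstacle comes from the need to choose points immediately or efficiently, and it disappears when both requirements are dropped.

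We leave three questions open.

1. Do polynomial-time pool filters also need the extra factor of nearly $d$ that stream filters need?

2. In fixed dimension, what is the exact tradeoff between the exponents of $1/\varepsilon$ in the numbers of labels and of stream points? The polynomial overhead in Theorem 2 matters there.

3. How do the answers change if the output is the average of the Perceptron's iterates?

## Appendix A. Proof of Lemma 7

**Proof** Let $\lambda=\eta/\sqrt{2k+2}$ and $K(z)=e^{-\|z\|^2/2\lambda^2}$. Then $K(z)=E\cos(\omega\cdot z)$ for $\omega\sim\mathcal N(0,\lambda^{-2}I_m)$. Let $\varphi$ be the characteristic function of $Y_{1,1}$, which is real by symmetry. Let $S_l$ be a sum of $l$ independent copies of $Y_{1,1}$. Since $k$ is even,
$$p:=E\,K(S_k)=E|\varphi(\omega)|^k.$$

We first bound $p$ from below. If every coordinate of $\omega$ has absolute value at most $1/\sqrt{km}$, then $\varphi(\omega)\ge1-\frac1{2k}$, and so $\varphi(\omega)^k\ge\frac12$. Each coordinate satisfies this with probability at least $\lambda/(3\sqrt{km})\ge\eta/(6k^{3/2})$. The hypothesis on $k$ now gives
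$$p\ge\tfrac12\Big(\frac\eta{6k^{3/2}}\Big)^m\ge e^{-k}.$$
By Jensen's inequality, for every $z$ and $0\le l\le k$,
$$E\,K(z+S_{k-l})\le E|\varphi(\omega)|^{k-l}\le p^{1-l/k}\le pe^l.\tag{4}$$

Let $Z$ be the average of $K(\sum_iY_{i,j_i})$ over all $J^k$ choices of indices, so that $EZ=p$. Consider two choices that agree in exactly $l$ positions. Conditioning on the vectors of the first and applying (4), the product of their two terms has expectation at most $p^2e^l$. For two independent uniform choices, $l$ is binomial with parameters $k$ and $1/J$. Hence
$$EZ^2\le p^2\Big(1+\frac{e-1}J\Big)^k\le p^2\Big(1+\frac\delta4\Big).$$

By Chebyshev's inequality, $Z\ge p/2$ with probability at least $1-\delta$. In that case some choice has a sum $S$ with $K(S)\ge e^{-k}/2$, and so $\|S\|^2\le2\lambda^2(k+\ln2)\le\eta^2$. ■
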